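# Existence of explicit initial estimators in nonlinear regression

Claude

*Autonomous unpublished manuscript*

*Abstract:* One-step estimation in nonlinear regression requires an initial estimator. For a few models one is known in explicit form, as a function of finitely many sums over the observations. We determine the analytic models in which an estimator of this form can be consistent for every design. For independent centred errors, the regression function must be a ratio of two degenerate kernels. For identically distributed errors and a scalar parameter, it must be a root of an exponential polynomial whose coefficients are degenerate kernels, with one further condition if the error distribution is unknown. These conditions are also sufficient (locally in the parameter in the second setting). For the function $(1+\theta z)^r$, an explicit estimator exists in the first setting exactly when $r$ is an integer, and in the second exactly when $r$ is rational. For $e^{-\theta z}$ none exists.

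## 1. Introduction

**1.1.** Consider observations
$$X_i=f(\theta,z_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$
where the function $f$ and the design points $z_i$ are known, the errors are independent and centred, and $\theta$ is to be estimated. One Newton step turns a sufficiently accurate initial estimator into one with the asymptotic variance of least squares [13]. The main difficulty is therefore to find the initial estimator.

For some regression functions, such as
$$\frac{a(z)}{1+\theta b(z)},\qquad \sqrt{1+\theta z},\qquad \ln(1+\theta z),\tag{2}$$
a transformation leads to a linear problem and hence to a formula. Such models are called *intrinsically linear*. Linke [13, §3.2] remarks that they are rare, and treats other models, including $(1+\theta z)^r$, by Riemann sums over a dense ordered design. We ask whether formulas are missing for these other models because the right transformations have not been found, or because none exist.

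We call an estimator *explicit* if
$$\theta_n^*=\Phi_n(S_n),\qquad S_n=\sum_{i=1}^n\varphi(z_i,X_i),\tag{3}$$
where $\varphi$ is a fixed infinitely differentiable function with values in some $\mathbb R^N$, and the $\Phi_n$ are arbitrary Borel functions. Neither $\varphi$ nor $\Phi_n$ depends on the design, but any finite number of design sums $\sum a(z_i)$ may be included in $S_n$. The known estimators for (2), with weights such as $z_i-\bar z$, have this form. So does every generalized method of moments estimator built from a fixed finite list of smooth sample moments.

We find necessary and sufficient conditions on $f$ for a consistent estimator (3) to exist. Although no linear structure is assumed in (3), consistency forces the model to be intrinsically linear in a precise sense.

**1.2.** We briefly review earlier work.

Explicit estimators have been constructed for fractional-linear regression and the Michaelis–Menten equation [16], [17], and for partially linear [8], square-root [19] and logarithmic [11] regression. Further constructions are given in [18]. The textbook notion of intrinsic linearity [6] was refined by Linke and Borisov [15], who also developed the method of integral sums [14]. These works provide constructions. We know of no earlier necessary condition for consistency in the class (3), and of no model for which consistency in this class was proved impossible.

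Theorems of Koopman–Pitman–Darmois type (see Dynkin [7]) describe when a statistic of fixed dimension is sufficient. Consistency is a much weaker requirement, and it can be met by the models (2). Frongillo and Kash [10] study how many expectations are needed to determine functionals such as the variance or the entropy. Domínguez and Lobato [5] show that a finite set of instruments may fail to identify a parameter that is identified by a conditional moment restriction.

Several ideas in our proofs are borrowed. Lemma 2 is a finite-dimensional form of the orthogonality of influence functions to nuisance directions [2]. The rank argument in Lemma 5 comes from the theory of spaces of operators of bounded rank [9], [3]. Lemma 4 concerns a functional equation of Levi-Civita type [12]. Correcting an estimating function by deconvolution is familiar from measurement error models [20].

**1.3.** The paper is organized as follows. In §2 we state the criteria for non-identically distributed errors (Theorem 1), and for identically distributed errors with a known (Theorem 2) or unknown (Theorem 3) distribution. In §3 we apply them to particular models, show that the three criteria differ, and give a closed-form estimator for every rational power. Theorem 1 is extended to a multidimensional parameter in §4. All proofs are in §5.

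## 2. Criteria for the existence of explicit estimators

**2.1.** Let $\Theta$ be an open interval, let $Z=[c,d]$, and write $\dot f=\partial f/\partial\theta$. We use the following conditions.

$(\mathbf A_1)$. The function $f$ is real-analytic in a neighbourhood of $\Theta\times Z$. Moreover, $f(t,\cdot)\ne f(\theta,\cdot)$ for $t\neq\theta$, and $\dot f(\theta,\cdot)\not\equiv0$ for each $\theta$.

$(\mathbf A_2)$. The points $z_1,z_2,\ldots\in Z$ are nonrandom, and their empirical distributions $\mu_n$ converge weakly to a distribution $\mu$ with infinite support.

$(\mathbf B)$. The errors are independent, $\mathbf E\varepsilon_i=0$, and $|\varepsilon_i|\le\varkappa$.

$(\mathbf B^+)$. Condition $(B)$ holds and the errors have a common distribution $\nu$.

Condition $(A_1)$ is assumed throughout, and a *design* is a sequence satisfying $(A_2)$. An estimator is *consistent on $U$ under $(B)$* if it converges in probability to $\theta$ for all $\theta\in U$, all designs and all errors satisfying $(B)$. The same terminology applies to $(B^+)$. An estimator is *$\sqrt n$-bounded* if $\sqrt n(\theta_n^*-\theta)=O_p(1)$.

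Let $\mathcal R$ be the ring of *degenerate kernels*, that is, finite sums $\sum_jc_j(t)a_j(z)$ with $c_j$ analytic on $\Theta$ and $a_j$ analytic on $Z$.

**Theorem 1.** *The following statements are equivalent.*

(a) *For some $\varkappa>0$ and some interval $U\subset\Theta$, there is an explicit estimator consistent on $U$ under $(B)$.*

(b) *$Qf=P$ for some $P,Q\in\mathcal R$ with $Q\not\equiv0$.*

(c) *For every compact $K\subset\Theta$, there is an explicit estimator that is $\sqrt n$-bounded for all $\theta\in K$, all designs, and all independent centred errors with bounded variances.*

**2.2.** An *exponential polynomial* is a real-valued finite linear combination of functions $x^ke^{\lambda x}$, $\lambda\in\mathbb C$. The numbers $\lambda$ are its exponents. A *relation* for $f$ is a finite sum
$$G(t,z,x)=\sum_kQ_k(t,z)h_k(x)\quad\text{such that}\quad G(t,z,f(t,z))\equiv0,\tag{4}$$
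where $Q_k\in\mathcal R$ and the $h_k$ are exponential polynomials. It is *nontrivial* if $G\not\equiv0$. Statement (b) of Theorem 1 says that there is a nontrivial relation affine in $x$.

In the next theorem the sums are fixed in advance, but the error distribution may be used in processing them.

**Theorem 2.** *The following statements are equivalent.*

(a) *There are $\varkappa>0$, an interval $U\subset\Theta$ and a function $\varphi$ such that, for each distribution $\nu$ allowed by $(B^+)$, some functions $\Phi_n$ depending on $\nu$ make the estimator (3) consistent on $U$ for errors with distribution $\nu$.*

(b) *There is a nontrivial relation for $f$.*

If $\nu$ is unknown, we need a combination of relations from which the errors cancel while the parameter does not.

$(\mathbf C)$. There are relations $G_1,\dots,G_s$ and points $y_1,\dots,y_s\in Z$ such that the function $\Gamma(t,\theta,x)=\sum_jG_j(t,y_j,f(\theta,y_j)+x)$ satisfies
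$$\Gamma(t,t,x)\equiv b(t)x\ \text{ for some function }b,\qquad \partial_\theta\Gamma(t,\theta,0)\big|_{\theta=t}\not\equiv0.\tag{5}$$

**Theorem 3.** *The following statements are equivalent.*

(a) *For some $\varkappa>0$ and some interval $U\subset\Theta$, there is an explicit estimator consistent on $U$ under $(B^+)$.*

(b) *Condition $(C)$ holds.*

In Theorems 2 and 3 we prove that (b) implies more than (a). Let $E$ be the smallest shift-invariant linear space containing $1$, $x$ and the exponential polynomials in the given relations. Then every point of $\Theta$ outside a discrete set has a neighbourhood on which the estimator can be chosen $\sqrt n$-bounded, for all designs and all centred $\nu$ such that
$$\int h^2\,d\nu<\infty\ \ (h\in E),\qquad \int e^{\lambda u}\nu(du)\ne0\ \text{ for each exponent $\lambda$ of $E$}.\tag{6}$$
Condition (6) follows from $(B^+)$ when $\varkappa$ is small.

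**Corollary 1.** *Suppose that $f$ has a nontrivial relation which is a polynomial in $x$, a polynomial in $e^{\lambda x}$, or a trigonometric polynomial in $\lambda x$, with $\lambda\neq 0$ real. Then $(C)$ holds.*

*Remark 1.* Let the errors be identically distributed with variance $\sigma^2\in(0,\infty)$, and put $M_i(t,X_i)=\dot f(t,z_i)(X_i-f(t,z_i))$. Any $\sqrt n$-bounded initial estimator then satisfies the assumptions of [13, Theorem 1]. Thus one Newton step from the estimators above gives the least squares limit law $\mathcal N\big(0,\sigma^2/\int\dot f^2d\mu\big)$. □

*Remark 2.* When statement (b) fails, no explicit estimator is consistent even if $\theta$ is confined to an arbitrarily short interval and the errors are arbitrarily small. One must then leave the class (3), for instance by letting the number of sums grow or by using design-dependent weights, as in [13], [14]. □

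## 3. Applications to regression problems

Let $\Theta=(0,\infty)$ and $0\le c<d$. Let $W$ be the Lambert function, the inverse of $xe^x$ on $[0,\infty)$. The table shows when a consistent explicit estimator exists.

| $f(\theta,z)$ | Under $(B)$ | Under $(B^+)$, $\nu$ unknown | Under $(B^+)$, $\nu$ known |
|---|---|---|---|
| $(1+\theta z)^r$, $r\in\mathbb Z\setminus\{0\}$ | yes | yes | yes |
| $(1+\theta z)^r$, $r\in\mathbb Q\setminus\mathbb Z$; $\ \ln(1+\theta z)$ | no | yes | yes |
| $W(\theta z)$ | no | no | yes |
| $(1+\theta z)^r$, $r\notin\mathbb Q$; $\ e^{-\theta z}$; $\ \sin\theta z$ | no | no | no |

**Example 1.** For $f=\sqrt{1+\theta z}$ take $G_1=-G_2=x^2-1-tz$ and $y_1\ne y_2$. Then
$$\Gamma(t,\theta,x)=2\big(f(\theta,y_1)-f(\theta,y_2)\big)x+(\theta-t)(y_1-y_2),$$
so $(C)$ holds. This is the cancellation behind the requirement in [19] that the weights sum to zero. By the table, the restriction on the error variances made there cannot be removed by any other choice of sums.

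**Example 2.** Let $f=(1+\theta z)^{p/q}$, where $p\ne0$ and $q\ge1$ are coprime integers. Let $\hat\gamma$ be the least squares solution of the linear system
$$\sum_{j=0}^{|p|}\sum_{k=0}^q\gamma_{jk}\sum_{i=1}^nz_i^{\,j+l}X_i^k=0,\qquad l=0,\dots,2|p|q,\tag{7}$$
subject to $\gamma_{0q}=1$. Put
$$\theta_n^*=-\hat\gamma_{10}/p\ \ \text{ if }p>0,\qquad \theta_n^*=-\hat\gamma_{1q}/p\ \ \text{ if }p<0.\tag{8}$$
This estimator is $\sqrt n$-bounded for all $\theta>0$, all designs, and all independent identically distributed centred errors with $\mathbf E\varepsilon_1^{2q}<\infty$.

**Example 3.** The function $W(\theta z)$ has the relation $xe^x-tz$, so it can be linearized when $\nu$ is known. Nevertheless, $(C)$ fails. Informally, finitely many sums cannot separate $\theta$ from the unknown factor $\mathbf Ee^{\varepsilon_1}$.

*Remark 3.* The negative entries of the table remain valid if $\varphi$ is a Borel function that is smooth only on a dense open set. This covers indicators and logarithms of the responses. Indeed, the points $(z,f(\theta,z))$, $\theta\in U$, cover an open set. We can therefore shrink $Z$, $U$ and $\varkappa$ until all observations fall in a rectangle on which $\varphi$ is smooth, and the table holds for every $Z$. □

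## 4. The case of a multidimensional parameter

Let $\Theta\subset\mathbb R^m$ be open and connected, and let $Z\subset\mathbb R^k$ be a closed box. In $(A_1)$ require that the components of the gradient $\dot f(\theta,\cdot)$ be linearly independent for each $\theta$. In $(A_2)$ require that no nonzero analytic function on $Z$ vanish on the support of $\mu$.

**Theorem 4.** *Under these conditions Theorem 1 remains true, with $U$ a nonempty open subset of $\Theta$.*

We do not claim multidimensional versions of Theorems 2 and 3. Their negative conclusions, however, pass to any model that contains one of the examples as a submodel. Two such models are $\theta_1e^{-\theta_2z}$ and $\theta_1\sin(\theta_2z+\theta_3)$.

## 5. Proofs

Call a set *negligible* if it lies in the zero set of a nonzero analytic function. Negligible subsets of an open interval are discrete, and those of a closed interval are finite. We write $A\otimes E$ for the span of the products $a(z)h(x)$ with $a\in A$, $h\in E$.

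**5.1.** In 5.1 and 5.2 we assume statement (a) of the theorem under consideration. Put
$$D_\theta=\{(z,x):z\in Z,\ |x-f(\theta,z)|\le\varkappa\},\qquad \mathcal L=\operatorname{span}(1,\varphi_1,\dots,\varphi_N).$$
Let the pairs $(z_i,\varepsilon_i)$ be independent with a common continuous positive density $p(z,u)$ on $Z\times[-\varkappa,\varkappa]$. In Theorem 1, call $p$ *admissible* if $\int up(z,u)\,du\equiv0$. In Theorems 2 and 3, call it admissible if $p=g(z)v(u)$, where $g$ and $v$ are densities and $v$ is centred. In Theorem 2 the density $v$ is held fixed; it will be chosen in 5.2.

Almost every realization of $(z_i)$ is a design. By conditioning and dominated convergence, the estimator is consistent under every admissible $p$. Put
$$m(\theta,p)=\iint\varphi(z,f(\theta,z)+u)\,p(z,u)\,dz\,du.$$

**Lemma 1.** *There is an interval $U_1\subset U$, not depending on $v$, such that for $\theta,\theta'\in U_1$ and admissible $p,p'$, the equality $m(\theta,p)=m(\theta',p')$ implies $\theta=\theta'$.*

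*Proof.* The affine hull of $\varphi(D_\theta)$ is spanned by the images of finitely many interior points of $D_\theta$. These points stay in $D_{\theta'}$ for $\theta'$ near $\theta$. Hence the hull is constant on an interval $U_1$ around a point where its dimension is maximal. It is not a single point, since a consistent estimator exists. After an affine change of coordinates we may assume that it is $\mathbb R^N$.

The interior of $D_\theta$ is connected, so the partial derivatives of $\varphi$ at its points span $\mathbb R^N$. Thus $(\zeta_1,\dots,\zeta_N)\mapsto\sum\varphi(\zeta_j)$ is a submersion at some interior point of $D_\theta^N$. It follows that the law of $S_N$ has a nonzero absolutely continuous component.

We use the following form of Prokhorov's theorem [1, §19]. If bounded independent identically distributed vectors have a nonsingular covariance matrix, and the law of some partial sum has a nonzero absolutely continuous component, then the central limit theorem holds in total variation.

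If the two means equal $m$, the laws of $(S_n-nm)/\sqrt n$ under $(\theta,p)$ and $(\theta',p')$ therefore converge in total variation to mutually absolutely continuous normal laws. No sequence of events determined by $S_n$ can then have probability tending to $1$ under the first pair and to $0$ under the second. Consistency forces $\theta=\theta'$. □

**Lemma 2.** *Let $m(\theta,\eta)\in\mathbb R^N$ be continuously differentiable on an open set, where $\theta$ is real and $\eta$ lies in an affine subspace of a Banach space. Suppose that $m(\theta,\eta)=m(\theta',\eta')$ implies $\theta=\theta'$. Then $\partial_\theta m$ lies outside the range of $\partial_\eta m$ on some nonempty open subset.*

*Proof.* The full derivative of $m$ has its maximal rank $\rho$ on an open set. Suppose that $\partial_\theta m$ is in the range of $\partial_\eta m$ at a point of this set. Then $\partial_\eta m$ has rank $\rho$ there. Restrict $\eta$ to a $\rho$-dimensional affine subspace through this point on which $\partial_\eta m$ is injective. The restricted map of $\rho+1$ variables has constant rank $\rho$ nearby. By the rank theorem, its level set is a curve whose tangent has a nonzero $\theta$-component. This contradicts the hypothesis. □

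Apply Lemma 2 with $\eta=p$, $\eta=g$ or $\eta=(g,v)$ in Theorems 1, 2 and 3, respectively. We obtain an admissible $p$ and an interval $U_2\subset U_1$. For each $\theta\in U_2$, some linear functional annihilates the range of $\partial_\eta m$ but not $\partial_\theta m$. Applying it to $\varphi$ and subtracting a constant gives $\psi_\theta\in\mathcal L$ such that
$$\iint\psi_\theta(z,f(\theta,z)+u)\,\tilde p(z,u)\,dz\,du=0\tag{9}$$
for $\tilde p=p$ and for all directions $\tilde p$ tangent to the admissible densities at $p$, while
$$\iint\partial_x\psi_\theta(z,f(\theta,z)+u)\,\dot f(\theta,z)\,p(z,u)\,dz\,du\ne0.\tag{10}$$

We shall use the following consequence of Cramer's rule. Consider any family of homogeneous linear equations in finitely many unknowns, with coefficients analytic in a parameter on a connected domain. Choose a minor of the largest order that is not identically zero. Cramer's rule gives finitely many *fundamental solutions*, whose entries are, up to sign, minors of the chosen rows or zero. They solve all the equations wherever the chosen minor is nonzero, and hence everywhere by continuity. They span the solution space outside a negligible set.

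**Lemma 3.** *Let $A\subset C(Z)$ and a space $E$ of exponential polynomials be finite-dimensional. For each $\theta$ in an interval, let $G_\theta\in A\otimes E$ vanish on the graph of $f(\theta,\cdot)$. Then there are finitely many relations $H_j$, with $H_j(t,z,\cdot)\in E$, such that*
$$G_\theta(z,\cdot)\in\operatorname{span}_jH_j(\theta,z,\cdot)$$
*for $\theta$ and $z$ outside negligible sets. Moreover, there are points $y_1,\dots,y_s\in Z$ such that the coefficients of $H_j(t,z,\cdot)$, for fixed $z$, are polynomials in the functions $h(f(t,y_i))$, $h\in E$.*

*Proof.* Using bases of $A$ and $E$, write $G_\theta=\sum c_{jk}(\theta)a_j(z)h_k(x)$. The vector $(a_j(z))_j$ solves the system
$$\sum_j\alpha_j\sum_kc_{jk}(\theta)h_k(f(\theta,z))=0\quad\text{for all }\theta\text{ in the interval},$$
whose coefficients are analytic in $z$. Let $a^{(l)}(z)$ be its fundamental solutions, and let $A'$ be the span of their entries. The functions $G_\theta^{(l)}=\sum c_{jk}(\theta)a_j^{(l)}(z)h_k(x)$ belong to $A'\otimes E$ and vanish on the graph of $f(\theta,\cdot)$. For $z$ outside a negligible set, $G_\theta(z,\cdot)$ is a linear combination of the $G^{(l)}_\theta(z,\cdot)$.

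Next, the conditions $H(y,f(t,y))=0$, $y\in Z$, form a linear system for $H\in A'\otimes E$ with coefficients analytic in $t$. Its fundamental solutions are the required $H_j$, and the chosen rows supply the points $y_i$. □

*Proof of Theorem 1,* (a)⇒(b). Equality (9) holds for every continuous $\tilde p$ with $\int u\tilde p\,du\equiv0$, since such a function is a tangent direction plus a multiple of $p$. For each $z$, let $a_\theta(z)u$ be the projection of $\psi_\theta(z,f(\theta,z)+u)$ onto the function $u$ in $L^2[-\varkappa,\varkappa]$. Taking the residual as $\tilde p$, we get
$$\psi_\theta(z,x)=a_\theta(z)(x-f(\theta,z))\quad\text{on }D_\theta.$$
By (10), $a_\theta\not\equiv0$.

Fix $\theta_0\in U_2$. For $\theta$ near $\theta_0$, we may evaluate this identity and its $x$-derivative at $x=f(\theta_0,z)$. Since $\mathcal L$ is finite-dimensional, $a_\theta$ and $a_\theta f(\theta,\cdot)$ lie in a fixed finite-dimensional space. Lemma 3 with $E=\operatorname{span}(1,x)$ now gives a nontrivial relation $Qx-P$. Here $Q\not\equiv0$, because $P=Qf$. □

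**5.2.** For identically distributed errors, we first show that $\psi_\theta$ is an exponential polynomial in $x$.

**Lemma 4.** *Let $w_0,\dots,w_L$ be smooth maps from $Z$ into finite-dimensional subspaces of $C^\infty[-\varkappa,\varkappa]$. Let $f_0=0,f_1,\dots,f_L$ be analytic on $Z$, with $|f_l|\le\delta<\varkappa$, and suppose that no two of them differ by a constant. If*
$$\sum_{l=0}^Lw_l(z)\big(u-f_l(z)\big)=0\qquad(z\in Z,\ |u|<\varkappa-\delta),\tag{11}$$
*then every $w_0(z)$ is an exponential polynomial on $|u|<\varkappa-\delta$.*

*Proof.* Every subinterval of $Z$ contains an interval $Y$ with two properties: the derivatives $f_l'$ are pairwise distinct at each point of $Y$, and the spans of the sets $w_l(Y)$ do not decrease when $Y$ is shrunk. Choose bases $v_{lk}$ of these spans, and write $w_l(z)=\sum_kb_{lk}(z)v_{lk}$. For each $l$, the functions $b_{lk}$ are linearly independent on every subinterval of $Y$.

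Let $M$ be the number of pairs $(l,k)$; we may assume $M\ge1$. Differentiating (11) $j$ times in $z$, for $0\le j<M$, gives
$$\sum_{l,k}\big(P_{j,lk}(z,d/du)\,v_{lk}\big)(u-f_l(z))=0,\qquad P_{j,lk}(z,s)=e^{sf_l(z)}\,\partial_z^j\big(b_{lk}(z)e^{-sf_l(z)}\big).$$
The $P_{j,lk}$ are polynomials in $s$. Let $\Delta(z,s)$ be their determinant. Multiplication by the adjugate matrix yields $\Delta(z,d/du)v_{0k}=0$ on $|u|<\varkappa-\delta$. If $\Delta\not\equiv0$, each $v_{0k}$ solves a nontrivial differential equation with constant coefficients, and so is an exponential polynomial.

Suppose that $\Delta\equiv0$. Then, for each real $\xi$, the Wronskian of the $M$ functions $b_{lk}e^{-i\xi f_l}$ vanishes on $Y$. These functions are therefore linearly dependent on some closed subinterval with rational endpoints. One such subinterval serves for uncountably many $\xi$. The Gram determinant on it is analytic in $\xi$, so it vanishes identically.

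On the other hand, $f_l'-f_{l'}'$ has no zeros for $l\ne l'$. By the Riemann–Lebesgue lemma, the Gram matrix tends to a positive definite block-diagonal matrix as $\xi\to\infty$. This is a contradiction.

The conclusion thus holds for a dense set of $z$. It holds for all $z$ by continuity, because subspaces of a finite-dimensional space are closed. □

If $\partial_z\dot f\equiv0$, then $f\in\mathcal R$, and the single relation $x-f(t,z)$ satisfies $(C)$. We therefore assume $\partial_z\dot f\not\equiv0$. Define $T_{\theta,v}:\mathcal L\to C(Z)$ by
$$T_{\theta,v}\psi(z)=\int\psi(z,f(\theta,z)+u)\,v(u)\,du.$$
Consider all pairs $(\theta,v)$ with $\theta\in U_1$ and $v$ a continuous positive centred density on $[-\varkappa,\varkappa]$. Those for which $T_{\theta,v}$ has maximal rank form an open set $O$.

**Lemma 5.** *Let $U_2\times\{v\}\subset O$. There are an interval $U_3\subset U_2$, a finite-dimensional space $A\subset C(Z)$, and a finite-dimensional shift-invariant space $E$ of exponential polynomials with the following property. For $\theta\in U_3$, each element of $K_\theta=\ker T_{\theta,v}$ coincides on $D_\theta$ with an element of $A\otimes E$.*

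*Proof.* Let $\psi\in K_\theta$, and let $\tilde v$ be continuous with $\int\tilde v=\int u\tilde v=0$. Then $T_{\theta,\tilde v}\psi$ belongs to the range of $T_{\theta,v}$. Otherwise $T_{\theta,v+s\tilde v}$ would have larger rank than $T_{\theta,v}$ for small $s\ne0$, because it sends $\psi$ to $sT_{\theta,\tilde v}\psi$. Hence the map $\tilde v\mapsto T_{\theta,\tilde v}\psi$ has finite rank on $C[-\varkappa,\varkappa]$. Equivalently, the functions
$$u\mapsto\psi(z,f(\theta,z)+u),\qquad z\in Z,$$
span a finite-dimensional space.

Choose $U_3$ so that:

- $\partial_z\dot f(\cdot,z_0)$ has no zeros on $U_3$ for some $z_0$;
- $|f(\theta,z)-f(\theta',z)|<\varkappa/2$ for all $\theta,\theta'\in U_3$ and $z\in Z$;
- the span $\mathcal K$ of the spaces $K_\theta$, $\theta\in U_3$, does not decrease when $U_3$ is shrunk.

Let $\theta_0\in U_3$, $\psi_0\in K_{\theta_0}$ and $0<\delta<\varkappa$. By the third property, $\psi_0+\psi_1+\dots+\psi_L=0$ for some $\psi_l\in K_{\theta_l}$, where $\theta_0,\dots,\theta_L$ are distinct and $f_l=f(\theta_l,\cdot)-f(\theta_0,\cdot)$ satisfies $|f_l|\le\delta$. By the first property, no two $f_l$ differ by a constant. Apply Lemma 4 to $w_l(z)(u)=\psi_l(z,f(\theta_l,z)+u)$, and let $\delta\to0$. It follows that $\psi_0$ coincides on $D_{\theta_0}$ with a finite sum $\sum a_k(z)h_k(x)$, where the $a_k$ are continuous and the $h_k$ are exponential polynomials.

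Finally, choose a basis of $\mathcal K$ from the spaces $K_\theta$, and take $A\otimes E$ containing the sums that correspond to its elements. By the second property, all the strips $D_\theta$ contain a common neighbourhood of one graph. Linear dependences therefore carry over to these sums by analyticity in $x$, and $A\otimes E$ serves for all $\theta\in U_3$. □

*Proof of Theorem 2,* (a)⇒(b). Fix $v$ and an interval whose product with $\{v\}$ lies in $O$, and apply Lemma 2 on this interval. Equality (9) holds for $\tilde p=\tilde g(z)v(u)$ with any continuous $\tilde g$, so $\psi_\theta\in K_\theta$. For $\theta\in U_3$, replace $\psi_\theta$ by the element of $A\otimes E$ given by Lemma 5, and put
$$G_\theta(z,x)=\int\psi_\theta(z,x+u)\,v(u)\,du.$$
Then $G_\theta\in A\otimes E$, and by (10),
$$G_\theta(z,f(\theta,z))\equiv0,\qquad \gamma_\theta:=\int\partial_xG_\theta(z,f(\theta,z))\,\dot f(\theta,z)\,g(z)\,dz\ne0.\tag{12}$$
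In particular $G_\theta\ne0$, and Lemma 3 gives a nontrivial relation. □

*Proof of Theorem 3,* (a)⇒(b). Apply Lemma 2 on the set of $(\theta,g,v)$ with $(\theta,v)\in O$. We obtain (12) as before. Now (9) also holds for $\tilde p=g\tilde v$ whenever $\int\tilde v=\int u\tilde v=0$. Hence $\int\psi_\theta(z,f(\theta,z)+u)g(z)\,dz$ is affine in $u$ on $[-\varkappa,\varkappa]$, and therefore on $\mathbb R$ by analyticity. Averaging its shifts with weight $v$ and using (12), we get
$$\int G_\theta(z,f(\theta,z)+x)\,g(z)\,dz=b_\theta x.\tag{13}$$

Take the relations $H_j$ from Lemma 3, and define vectors in $E\times\mathbb R$ by
$$\pi_{j,y}(t)=\big(H_j(t,y,f(t,y)+\cdot\,),\ \partial_xH_j(t,y,f(t,y))\,\dot f(t,y)\big).$$
By (12) and (13), for $\theta\in U_3$ outside a discrete set, $(b_\theta x,\gamma_\theta)$ is a finite linear combination of the vectors $\pi_{j,y}(\theta)$. By continuity in $y$, the points $y$ may be taken rational. Thus one list $(j_1,y_1),\dots,(j_s,y_s)$ serves for uncountably many $\theta$.

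Consider the linear system
$$\sum_l\beta_lH_{j_l}(t,y_l,f(t,y_l)+x)=bx\qquad(x\in\mathbb R)$$
in the unknowns $(\beta_1,\dots,\beta_s,b)$. Its fundamental solutions span the solution space at one of these $\theta$. For one of the fundamental solutions, the last coordinate of $\sum_l\beta_l(\theta)\pi_{j_l,y_l}(\theta)$ is therefore nonzero. The relations $G_l=\beta_l(t)H_{j_l}$ satisfy (5). □

**5.3.** We now construct the estimators. Let $A$ be a finite-dimensional space of analytic functions on $Z$. Let $E=\operatorname{span}(1,x)$ in Theorem 1, and let $E$ be as in (6) in Theorems 2 and 3. Fix a vector $w$ of analytic functions on $Z$. For $\psi\in A\otimes E$ put
$$V_n(\psi)=\frac1n\sum_{i=1}^n w(z_i)\psi(z_i,X_i),\qquad R_\psi(z)=\mathbf E\,\psi(z,f(\theta,z)+\varepsilon_1).$$
The linear map $V_n$ is determined by finitely many sums of the form (3). In all three settings $\mathbf E\psi(z_i,X_i)=R_\psi(z_i)$, and $R_\psi$ belongs to the finite-dimensional space
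$$\mathcal W_\theta=\{F(z,f(\theta,z)):F\in A\otimes E\}.$$

**Lemma 6.** *Suppose that*
$$R\in\mathcal W_\theta,\quad\int wR\,d\mu=0\qquad\Longrightarrow\qquad R=0.\tag{14}$$
*If random elements $\psi_n\in A\otimes E$ satisfy $\|\psi_n\|=O_p(1)$ and $V_n(\psi_n)=O_p(n^{-1/2})$, then $\sup_z|R_{\psi_n}(z)|=O_p(n^{-1/2})$.*

*Proof.* Chebyshev's inequality, applied to a basis, gives
$$V_n(\psi)-\int wR_\psi\,d\mu_n=O_p(n^{-1/2})$$
uniformly on bounded sets of $\psi$. The linear maps $R\mapsto\int wR\,d\mu_n$ on $\mathcal W_\theta$ converge to an injective map. They are therefore uniformly bounded below for large $n$. □

Each estimator below minimizes $|V_n|$, or a finite sum of such terms, over a compact family. We take the smallest minimizing value of $t$, which is a Borel function of the sums. With probability tending to one, the family contains a fixed element with $R_\psi=0$. The minimum is thus $O_p(n^{-1/2})$, and Lemma 6 applies.

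*Proof of Theorem 1,* (b)⇒(c). Let $A$ be spanned by the functions of $z$ occurring in $P$ and $Q$. Put
$$\mathcal T=\{(t,q):t\in\Theta,\ q\in A,\ \|q\|=1,\ qf(t,\cdot)\in A\}.$$
The projection of $\mathcal T$ on $\Theta$ is closed and contains every $t$ with $Q(t,\cdot)\not\equiv0$, so it is all of $\Theta$. Let $w$ consist of all triple products of basis elements of $A$. Minimize $|V_n(\psi)|$ over $\psi=q(z)(x-f(t,z))$ with $(t,q)\in\mathcal T$, $t\in K$.

To check (14), take $(\theta,q_0)\in\mathcal T$. Every $R\in\mathcal W_\theta$ has the form $a+a'f(\theta,\cdot)$ with $a,a'\in A$, so $q_0^2R$ lies in the span of the components of $w$. Hence $\int wR\,d\mu=0$ implies $\int q_0^2R^2d\mu=0$. By analyticity and $(A_2)$, $R=0$.

It remains to show that $R_\psi=q\,(f(\theta,\cdot)-f(t,\cdot))$ satisfies $\sup|R_\psi|\ge c_0|t-\theta|$ for some $c_0>0$. Otherwise, compactness gives $q\neq0$ such that either $q\,(f(\theta,\cdot)-f(t,\cdot))=0$ for some $t\ne\theta$, or $q\dot f(\theta,\cdot)=0$. Both contradict $(A_1)$. The implication (c)⇒(a) is immediate. □

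If $G$ is a nontrivial relation, some derivative $\partial_x^kG$ is not identically zero on the graph of $f$. Replacing $G$ by $\partial_x^{k-1}G$ for the least such $k$, we may assume that $\partial_xG(t,z,f(t,z))\not\equiv0$. We call such a relation *simple*.

*Proof of Theorems 2 and 3,* (b)⇒(a). Let $A$ be spanned by the functions of $z$ in the given relations. The dimension of $\mathcal W_\theta$ is maximal outside a discrete set. Let $\theta_0$ lie outside this set. Fixed elements of $A\otimes E$ then give a basis of $\mathcal W_\theta$ for all $\theta$ near $\theta_0$.

By Hurwitz's theorem and compactness of the unit sphere of coefficients, there are an integer $D$ and a compact neighbourhood $K$ of $\theta_0$ such that nonzero elements of $\mathcal W_\theta$, $\theta\in K$, have at most $D$ zeros in $Z$. Take $w=(1,z,\dots,z^D)$. For $R\ne0$, there is a nonzero polynomial of degree at most $D$ whose product with $R$ is nonnegative. This product has finitely many zeros, so its $\mu$-integral is positive. This proves (14).

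For a distribution $\rho$, define an operator on $E$ by $C_\rho h(x)=\int h(x+u)\rho(du)$. The operator $C_\nu$ commutes with shifts and fixes the function $x$. Its eigenvalues are the numbers $\int e^{\lambda u}\nu(du)$, so it is invertible by (6). Below, operators on $E$ act on the variable $x$.

In Theorem 2, take a simple relation $G$ and a point $y$ such that $\partial_xG(t,y,f(t,y))\dot f(t,y)$ is not identically zero in $t$. Require also that this function be nonzero at $\theta_0$. Minimize $|V_n(\psi)|$ over $\psi=C_\nu^{-1}G(t,\cdot,\cdot)$, $t\in K$. Here $R_\psi(y)=G(t,y,f(\theta,y))$. If $K$ is small enough, $|R_\psi(y)|\ge c_0|t-\theta|$ for $t,\theta\in K$, and Lemma 6 completes the proof.

In Theorem 3, use (5) to write
$$\Gamma(t,\theta,x)=b(t)x+(\theta-t)h_{t,\theta}(x),$$
where $h_{t,\theta}\in E$ is continuous in $(t,\theta)$. Require that $h_{\theta_0,\theta_0}(0)\ne0$; this excludes only a discrete set of $\theta_0$. Let $\rho$ be the image of $\mu$ under $f(\theta,\cdot)-f(\theta_0,\cdot)$. Choose $\delta\in(0,1)$ and then shrink $K$ so that, for all $t,\theta\in K$ and all $\mu$,
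$$\|C_\rho^{\pm1}-I\|\le\delta/2,\qquad |(Ch_{t,\theta})(0)|\ge c_0>0\ \text{ whenever }\|C-I\|\le3\delta.$$
Define
$$\hat C_nh(x)=\frac1n\sum_{i=1}^n h\big(x+X_i-f(\theta_0,z_i)\big).$$
The matrix entries of $\hat C_n$ are averages of the form (3), and $\hat C_n\to C_\nu C_\rho$ in probability.

Minimize $\sum_j|V_n(BG_j(t,\cdot,\cdot))|$ over $t\in K$ and over the operators $B$ on $E$ that commute with shifts, fix $x$, and satisfy $\|B\hat C_n-I\|\le\delta$. If $\hat C_n$ is singular or there is no such $B$, set $\theta_n^*=\theta_0$. This procedure does not use $\nu$.

With probability tending to one, the pair $(\theta,C_\nu^{-1})$ is feasible and $\|\hat C_n^{-1}C_\nu-I\|\le\delta$. On this event every feasible $B$ satisfies $\|BC_\nu-I\|\le3\delta$. By Lemma 6, the functions $R_j=R_{BG_j(t,\cdot,\cdot)}$ are uniformly $O_p(n^{-1/2})$ at the minimizer. Since $B$ commutes with shifts and $BC_\nu$ fixes $x$,
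$$\sum_jR_j(y_j)=\big(BC_\nu\,\Gamma(t,\theta,\cdot)\big)(0)=(\theta-t)\,(BC_\nu h_{t,\theta})(0).$$
Therefore $\theta_n^*-\theta=O_p(n^{-1/2})$. □

*Proof of Corollary 1.* We may assume that the relation $G$ is simple and that $\partial_z\dot f\not\equiv0$. In the three cases put $\omega(x)=x$, $e^{\lambda x}-1$ and $\sin(\lambda x/2)$, respectively. For points $y_1,y_2$, let $g_j(t,x)=G(t,y_j,f(t,y_j)+x)$. Since $g_j(t,0)=0$, the quotient $q_j=g_j/\omega$ is an exponential polynomial in $x$ with coefficients analytic in $t$. Take the relations
$$G_1=q_2(t,x-f(t,y_1))\,G,\qquad G_2=-q_1(t,x-f(t,y_2))\,G.$$
Then $\Gamma(t,t,x)=q_2g_1-q_1g_2=0$, and
$$\partial_\theta\Gamma(t,\theta,0)\big|_{\theta=t}=\frac{\partial_xg_1(t,0)\,\partial_xg_2(t,0)}{\omega'(0)}\big(\dot f(t,y_1)-\dot f(t,y_2)\big).$$
This is a product of nonzero analytic functions of $(t,y_1,y_2)$. It is therefore not identically zero in $t$ for suitable $y_1,y_2$. □

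**5.4.** *Proof of the assertions of* §3. The positive entries of the table follow from Theorems 1–3, Corollary 1 and the relations
$$x^q-(1+tz)^p,\qquad (1+tz)^{|p|}x^q-1,\qquad e^x-1-tz,\qquad xe^x-tz.$$

For the negative entries, Lemma 3 allows us to consider only relations $H$ of the special form described there, with points $y_1,\dots,y_s$. If there is a nontrivial relation affine in $x$, then $H$ may be taken affine as well. Fix $z>0$ outside the rational span of the $y_i$ such that $H(\cdot,z,\cdot)\not\equiv0$.

*Powers and the logarithm.* Continue the identity $H(t,z,f(t,z))=0$ in $t$ along a loop that reaches $-1/z$ through the upper half-plane, circles it $k$ times and returns. The functions $f(t,y_i)$, and hence the coefficients of $H$, return to their initial values. For the power function, $H(t,z,\cdot)$ therefore vanishes at all the points $e^{2\pi ikr}f(t,z)$.

If $r$ is irrational, these form an infinite subset of a circle, which is impossible for a nonzero entire function. If $r$ is not an integer, there are at least two of them, so $H$ is not affine. For the logarithm we obtain the zeros $f(t,z)+2\pi ik$, and again $H$ is not affine.

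*The exponential and the sine.* For $f=e^{-tz}$, the identity extends to $t=i\tau$. Given a real $\tau$ and $|\zeta|=1$, Kronecker's theorem provides real $\tau_n$ with $e^{-i\tau_ny_j}\to e^{-i\tau y_j}$ for all $j$ and $e^{-i\tau_nz}\to\zeta$. Thus $H(i\tau,z,\zeta)=0$ for all $\tau$ and $\zeta$, a contradiction. For $f=\sin tz$, the same argument with real $t$ shows that $H(t,z,\cdot)$ vanishes on $[-1,1]$.

*The Lambert function.* Let $H$ be any relation of the special form, and let $z>0$ differ from the $y_i$. Let $\Omega$ be the union of the upper half-plane, a thin neighbourhood of $[0,\infty)$ and a small disc about $-1/(ez)$. The functions $W(ty_i)$ extend holomorphically to $\Omega$.

Loops in $\Omega\setminus\{0,-1/(ez)\}$ generate the fundamental group of $\mathbb C\setminus\{0,-1/(ez)\}$, over which $x\mapsto xe^x/z$ is a connected covering [4]. Hence, for $t>0$, the function $H(t,z,\cdot)$ vanishes at all roots of $xe^x=tz$. For large $k$ these include roots $x_k\sim2\pi ik$ with $x_k+\log x_k=\log(tz)+2\pi ik$.

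Put $G_0=xe^x-tz$. Replacing $e^x$ by $tz/x$, reduce $H(t,z,\cdot)$ modulo $G_0$ to $\sum p_\lambda(x)e^{\lambda x}$, where the $p_\lambda$ are Laurent polynomials and the $\lambda$ are distinct modulo $\mathbb Z$. At $x=x_k$, a nonzero term equals $e^{2\pi ik\lambda}r_\lambda(k)$, where
$$r_\lambda(k)=(tz)^\lambda x_k^{-\lambda}p_\lambda(x_k),\qquad r_\lambda(k+1)/r_\lambda(k)\to1.$$
The equations at consecutive values of $k$ form a linear system for these terms. Its matrix tends to a nonsingular Vandermonde matrix, so all $p_\lambda$ vanish. Thus $x^MH(t,z,x)$ is a multiple of $G_0$ in the ring of complex exponential polynomials, for some $M$. By Lemma 3, the same holds for every relation $G$ on a dense set of $(t,z)$.

Choose an additive map $\chi:\mathbb C\to\mathbb C$ with $\chi(1)=1$, and define $\mathcal D(x^ke^{\lambda x})=\chi(\lambda)x^ke^{\lambda x}$. This is a derivation that commutes with shifts and annihilates $x$. The identity
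$$\mathcal DG=t\,\partial_xG\cdot\dot f(t,z)\qquad\text{at }x=f(t,z)\tag{15}$$
holds for $G_0$, since both sides equal $tz$. By the product rule and continuity, it holds for every relation.

Suppose now that $\Gamma(t,t,x)=b(t)x$. Applying $\mathcal D$, setting $x=0$ and using (15) gives $t\,\partial_\theta\Gamma(t,\theta,0)|_{\theta=t}=0$. Hence $(C)$ fails.

*The estimator* (8). Take $A\otimes E$ to be the span of $z^jx^k$, $j\le|p|$, $k\le q$. Elements of $\mathcal W_\theta$ are Laurent polynomials in $(1+\theta z)^{1/q}$ whose exponents lie in an interval of length $2|p|q$. Nonzero elements have at most $2|p|q$ zeros, so (14) holds with $w=(1,z,\dots,z^{2|p|q})$.

We have $R_\psi=0$ exactly when $C_\nu\psi$ vanishes on the graph of $f(\theta,\cdot)$. This graph lies on the curve $G=0$, where $G=x^q-(1+\theta z)^p$ for $p>0$ and $G=(1+\theta z)^{|p|}x^q-1$ for $p<0$. The polynomial $G$ is irreducible, and has degrees $|p|$ in $z$ and $q$ in $x$. Thus $R_\psi=0$ exactly when $\psi$ is a scalar multiple of $C_\nu^{-1}G$.

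The coefficient vector $\gamma$ of $C_\nu^{-1}G$ has $\gamma_{0q}=1$. It has $\gamma_{10}=-p\theta$ if $p>0$, and $\gamma_{1q}=-p\theta$ if $p<0$. After division by $n$, the system (7) is satisfied by $\gamma$ up to $O_p(n^{-1/2})$. By (14), the matrix of this system without the column $(0,q)$ converges in probability to a matrix of full column rank. Therefore $\hat\gamma-\gamma=O_p(n^{-1/2})$. □

*Proof of Theorem 4.* Lemma 1 holds with open sets in place of intervals. Apply Lemma 2 to the first coordinate of $\theta$, including the other coordinates in $\eta$. This gives (9) and (10) on an open set of $\theta$, with $\dot f$ in (10) replaced by its first component. Lemma 3 uses only Cramer's rule on connected domains, and negligible sets are nowhere dense in any dimension. The proof of (a)⇒(b) is thus unchanged.

In the proof of (b)⇒(c), property (14) follows from the modified condition $(A_2)$. The alternative $q\dot f(\theta,\cdot)=0$ becomes $q\,\langle h,\dot f(\theta,\cdot)\rangle=0$ for a unit vector $h$. This contradicts the modified condition $(A_1)$. □
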